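\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ext}{\mathrm{ext}}
\DeclareMathOperator{\grad}{grad}

\title{A Short Proof of the Sufficient Conditions in\\
Variational Obstacle Avoidance Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Goodman and Colombo: a modified
Riemannian cubic with no point biconjugate to its initial point minimizes the
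obstacle avoidance action in a $C^1$ neighborhood. We normalize competing curves
at the first time at which minimality fails, and show that their weak limit is a
bi-Jacobi field. The argument never has to establish strict positivity of the
index form, and it shows that the minimum is strict. We then recover the reduced
equations and the determinant test on Lie groups, and show by example that the
test is inconclusive when the determinant first vanishes at the final time.
\end{abstract}

\section{Introduction}

A basic task in motion planning is to steer a mechanical system between two
prescribed states with little effort. When the configurations form a Riemannian
manifold and effort is measured by the squared covariant acceleration, the
candidate trajectories are the Riemannian cubics of \citet{NHP} and \citet{CL}.
Obstacles can be taken into account by adding to the cost a potential which is
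large near them, as in \citet{BCC}. The critical curves are then called modified
Riemannian cubics, and one needs a test to decide which of them are minimizers.

As for geodesics, the test involves the zeros of solutions of the linearized
equation. Bi-Jacobi fields and biconjugate points of cubics were studied by
\citet{CLC}, and \citet{G} showed that a modified cubic does not minimize beyond
a biconjugate point. The converse is Theorem~3 of \citet{GC}, on which their
determinant test for Lie groups rests. Their proof expands a vector field in a
basis of $2n$ bi-Jacobi fields and uses a symmetry identity to complete a square
in the index form. It ends with a second derivative test along individual
variations, which has to be supplemented by a uniform estimate in order to
produce a $C^1$ neighborhood.

The general calculus of variations offers other routes. \citet{DO} complete the
square for higher-order Lagrangians by means of a Legendre transform and a Picone
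identity, after which positivity is improved to coercivity as in \citet{GF}. One
can also construct a field of extremals in the Hamiltonian setting; see
\citet{AS}, and \citet{AM} for recent sufficient conditions for piecewise regular
extremals. The route closest to ours is the Hilbert space method of \citet{H51},
of which \citet[Section~3]{Q} gives a concise version for first-order problems.
There one follows the infimum of the second variation on the unit sphere as the
interval grows. One shows that it is positive on short intervals, that it is
continuous, and that it is attained where it vanishes. This gives coercivity,
from which minimality is then deduced.

In this paper we bypass the positivity of the index form. We go to the first time
$c$ at which the \emph{nonlinear} problem loses strict local minimality. Before
$c$ the index form is nonnegative for trivial reasons. Just after $c$ there are
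competing curves, and one weak limit turns them into a bi-Jacobi field which makes
$c$ biconjugate to the initial time. Normalizing competitors is the indirect
method of \citet{M} and \citet{H47}, who take positivity of the second variation
as a hypothesis, and the use of nested spaces of variations comes from
\citet{H51}. The simplification lies in normalizing at the time $c$, so that a
single limit does the work of both theories. No basis of bi-Jacobi fields, Picone
identity, field of extremals, short-time estimate or continuity of an eigenvalue
is needed. We use none of the results just cited, only the textbook facts
collected in Section~\ref{sec:background}. Finally, we derive the Lie group form
of the conditions and discuss a point obstacle for which the endpoints are
biconjugate.

\section{Background on Riemannian manifolds}\label{sec:background}

Let $Q$ be a Riemannian manifold of dimension $n$, with Levi-Civita connection
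$\nabla$ and curvature
$R(X,Y)Z=\nabla_X\nabla_YZ-\nabla_Y\nabla_XZ-\nabla_{[X,Y]}Z$. A prime denotes the
covariant derivative $D_t$ along a curve. If $\gamma_s(t)$ is a smooth family of
curves, $T=\partial_t\gamma$, $X=\partial_s\gamma$, and $W$ is a vector field along
the family, then
\begin{equation}\label{eq:commute}
D_sT=X',\qquad D_s(W')=(D_sW)'+R(X,T)W .
\end{equation}

\subsection{Admissible curves and their variations}

Let $\Omega$ be the set of curves $[a,b]\to Q$ of Sobolev class $H^2$ with
prescribed positions and velocities at $a$ and $b$, and fix a smooth curve
$q\in\Omega$. A parallel orthonormal frame identifies vector fields along $q$ with
maps $[a,b]\to\R^n$, and $D_t$ with the ordinary derivative. The space
$\cH=T_q\Omega$ consists of the $H^2$ fields with $X=X'=0$ at both endpoints. We use
the norms
\[
\|X\|=\Big(\int_a^b|X''|^2\,dt\Big)^{1/2},\qquad
\|X\|_{C^1}=\max_{[a,b]}\big(|X|+|X'|\big)\le C\|X\| ,
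\]
the first of which makes $\cH$ a Hilbert space. For $\tau\in[a,b]$ put
\[
\cH_\tau=\{X\in\cH : X=0\text{ on }[\tau,b]\},
\]
so that $\cH_a=\{0\}$ and $\cH_b=\cH$. We need three standard facts.
\begin{enumerate}
\item[(F1)] The space $C_0^\infty(a,\tau)$ of smooth fields with compact support in
$(a,\tau)$ is dense in $\cH_\tau$.
\item[(F2)] Every sequence in the closed unit ball of $\cH$ has a subsequence which
converges, weakly in $\cH$ and uniformly on $[a,b]$, to an element of that ball.
\item[(F3)] The map $X\mapsto\exp_qX$, where $(\exp_qX)(t)=\exp_{q(t)}X(t)$, is a
homeomorphism for the $C^1$ topologies from a $C^1$ neighborhood of $0$ in $\cH$
onto a $C^1$ neighborhood of $q$ in $\Omega$.
\end{enumerate}
Fact (F2) is weak compactness together with the Arzel\`a--Ascoli theorem. Fact (F3)
holds because $(t,x)\mapsto(t,\exp_{q(t)}x)$ is a diffeomorphism from
$[a,b]\times\{|x|<\varepsilon\}$ onto a neighborhood of the graph of $q$ when
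$\varepsilon$ is small.

\subsection{Left-invariant metrics on Lie groups}

Let $G$ be a Lie group with identity $e$, Lie algebra $\g$ and a left-invariant
metric. Left translations are isometries, so they preserve $\nabla$, $R$ and the
covariant derivatives of $R$. For $\xi,\eta\in\g$, let $\nabla^\g_\xi\eta$ be the
value at $e$ of $\nabla_\xi\eta$, computed with left-invariant extensions. If $g(t)$
is a curve in $G$ and $\eta(t)$ is a curve in $\g$, the Leibniz rule in a
left-invariant frame gives
\begin{equation}\label{eq:left}
D_t(g\eta)=g\big(\dot\eta+\nabla^\g_{\xi}\eta\big),\qquad \xi=g^{-1}\dot g .
\end{equation}

\section{Sufficient conditions for variational obstacle avoidance}

Given a smooth potential $V:Q\to\R$, we wish to minimize over $\Omega$ the action
\[
J[\gamma]=\int_a^b\Big(\tfrac12|T'|^2+V(\gamma)\Big)dt,\qquad T=\dot\gamma .
\]
Neither completeness of $Q$ nor a sign condition on $V$ will be needed. Let
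$\gamma_s$ be a smooth family which is independent of $s$ near $t=a$ and $t=b$. By
\eqref{eq:commute} we have $D_sT'=X''+R(X,T)T$. Two integrations by parts and the
identity $\langle R(X,T)T,T'\rangle=\langle R(T',T)T,X\rangle$ then give
\begin{equation}\label{eq:first}
\frac{d}{ds}J[\gamma_s]=\int_a^b\langle E(\gamma_s),\partial_s\gamma\rangle\,dt,
\qquad E(\gamma)=T'''+R(T',T)T+\grad V(\gamma).
\end{equation}
A \emph{modified Riemannian cubic} is a smooth curve $q$ with $E(q)=0$.

\begin{definition}
A curve $q\in\Omega$ is an \emph{$\Omega$-local minimizer} if it has a $C^1$
neighborhood in $\Omega$ on which $J\ge J[q]$. It is \emph{strict} if the
neighborhood can be chosen so that equality holds only at $q$.
\end{definition}

\subsection{$\Omega$-local minimizers and biconjugate points}

From now on $q\in\Omega$ is a modified Riemannian cubic. We begin by linearizing
$E$. For any smooth family $\gamma_s$, repeated use of \eqref{eq:commute} gives
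\begin{align*}
D_sT'''&=X''''+\big(R(X,T)T\big)''+\big(R(X,T)T'\big)'+R(X,T)T'',\\
D_s\big(R(T',T)T\big)&=(\nabla_XR)(T',T)T+R\big(X''+R(X,T)T,\,T\big)T
+R(T',X')T+R(T',T)X'.
\end{align*}
Add these, expand by the Leibniz rule, and use the Bianchi identity in the form
$R(X',T')T+R(T',T)X'=R(X',T)T'$. If $\gamma_0=q$, the result is
\begin{equation}\label{eq:linear}
D_sE(\gamma_s)\big|_{s=0}=X''''+PX,\qquad PX=F(X,\dot q)+\nabla_X\grad V,
\end{equation}
where
\begin{equation}\label{eq:F}
\begin{aligned}
F(X,T)={}&R''(X,T)T+(\nabla_XR)(T',T)T+R(R(X,T)T,T)T+R(X,T'')T\\
&+4R(X',T)T'+2\big[R'(X',T)T+R'(X,T')T+R(X'',T)T\big]\\
&+3\big[R'(X,T)T'+R(X,T)T''+R(X,T')T'\big].
\end{aligned}
\end{equation}
This is the expression $F$ of \citet{GC}, so the next definition agrees with
theirs. In this section we use only that \emph{$P$ is a linear differential
operator of order at most two with smooth coefficients}.

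\begin{definition}
A (modified) \emph{bi-Jacobi field} is a solution of $X''''+PX=0$ on $[a,b]$. Two
distinct times are \emph{biconjugate} along $q$ if some nonzero bi-Jacobi field
satisfies $X=X'=0$ at both of them.
\end{definition}

The \emph{index form} is the continuous bilinear form on $\cH$ given by
\[
I(X,Y)=\int_a^b\big(\langle X'',Y''\rangle+\langle PX,Y\rangle\big)\,dt .
\]
We write $I\ge0$ on a subspace if $I(X,X)\ge0$ for all $X$ in it. Two routine lemmas
relate $I$ to the action and to bi-Jacobi fields.

\begin{lemma}\label{lem:taylor}
The form $I$ is symmetric, and uniformly for $X\in\cH$ with $\|X\|_{C^1}$ small,
\begin{equation}\label{eq:taylor}
J[\exp_qX]=J[q]+\tfrac12I(X,X)+O\big(\|X\|_{C^1}\|X\|^2\big).
\end{equation}
In particular, if $Y\in\cH$ and $J[\exp_q(sY)]\ge J[q]$ for all small $s$, then
$I(Y,Y)\ge0$.
\end{lemma}

\begin{proof}
Put $z=(X,X')$. The covariant acceleration of $\exp_qX$ is affine in $X''$, with
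coefficients depending smoothly on $(t,z)$. The integrand of $J[\exp_qX]$ therefore
has the form
\[
\alpha(t,z)(X'',X'')+\beta(t,z)X''+\kappa(t,z),
\]
with $\alpha,\beta,\kappa$ smooth for $t\in[a,b]$ and $z$ small. Replace
$\alpha,\beta,\kappa$ by their Taylor polynomials at $z=0$ of degrees $0,1,2$,
respectively. The error is $O(|z||X''|^2+|z|^2|X''|+|z|^3)$, and integration gives
\[
J[\exp_qX]=J[q]+\ell(X)+\tfrac12B(X,X)+O\big(\|X\|_{C^1}\|X\|^2\big),
\]
where $\ell$ is linear, $B$ is symmetric bilinear, and both are continuous on $\cH$.

To identify them, take $X,Y\in C_0^\infty(a,b)$ and $\gamma=\exp_q(sX+rY)$. By
\eqref{eq:first}, $\partial_rJ[\gamma]=\int_a^b\langle E(\gamma),\partial_r\gamma\rangle\,dt$.
Since $E(q)=0$, at $r=s=0$ we obtain $\ell(Y)=0$ and, by \eqref{eq:linear},
\[
B(X,Y)=\partial_s\partial_rJ[\gamma]=\int_a^b\langle X''''+PX,Y\rangle\,dt=I(X,Y).
\]
By (F1), $\ell=0$ and $B=I$. The last assertion follows on putting $X=sY$ in
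\eqref{eq:taylor}, dividing by $s^2$ and letting $s\to0$.
\end{proof}

\begin{lemma}\label{lem:null}
Let $\tau\in(a,b]$ and suppose that $I\ge0$ on $\cH_\tau$. Then every
$X\in\cH_\tau$ with $I(X,X)\le0$ agrees on $[a,\tau]$ with a bi-Jacobi field.
\end{lemma}

\begin{proof}
For $Y\in C_0^\infty(a,\tau)$, the function $s\mapsto I(X+sY,X+sY)$ has a minimum at
$s=0$, so $I(X,Y)=0$. Thus $X''''=-PX$ on $(a,\tau)$ in the sense of distributions.
The right side is in $L^2$, so $X\in H^4(a,\tau)\subset C^3[a,\tau]$. The right side
is then continuous, and $X$ is a classical solution on $[a,\tau]$. This solution
extends to $[a,b]$ because the equation is linear.
\end{proof}

The necessary condition of \citet[Proposition~2]{G} follows at once, by the
classical argument of \citet{B}. We include it for use in
Corollary~\ref{cor:iff}.

\begin{theorem}\label{thm:necessary}
If $t_1<t_2$ are biconjugate along $q$ and $[t_1,t_2]\ne[a,b]$, then $q$ is not an
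$\Omega$-local minimizer.
\end{theorem}

\begin{proof}
Let $U$ be a nonzero bi-Jacobi field with $U=U'=0$ at $t_1$ and $t_2$. Let $X$ equal
$U$ on $[t_1,t_2]$ and zero elsewhere. Then $X\in\cH$, and integration by parts gives
$I(X,X)=0$. If $q$ were an $\Omega$-local minimizer, then $I\ge0$ on $\cH$ by
Lemma~\ref{lem:taylor}, and $X$ would be a bi-Jacobi field on $[a,b]$ by
Lemma~\ref{lem:null}. But $X$ agrees with $U$ on one interval and with $0$ on another,
contrary to uniqueness for the initial value problem.
\end{proof}

We come to the main result, which is Theorem~3 of \citet{GC} with strictness added
to the conclusion.

\begin{theorem}\label{thm:main}
Let $q\in\Omega$ be a modified Riemannian cubic. If no time in $(a,b]$ is biconjugate
to $a$ along $q$, then $q$ is a strict $\Omega$-local minimizer.
\end{theorem}

\begin{proof}
Call $\tau\in(a,b]$ \emph{bad} if $\cH_\tau$ contains nonzero fields $Z$ of
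arbitrarily small $C^1$ norm with $J[\exp_qZ]\le J[q]$. Suppose that $q$ is not a
strict $\Omega$-local minimizer. Then $b$ is bad, by (F3). Let $c\in[a,b]$ be the
infimum of the bad times.

Each $Y\in C_0^\infty(a,c)$ with $Y\neq0$ lies in $\cH_\tau$ for some $\tau\in(a,c)$.
This $\tau$ is not bad, so $I(Y,Y)\ge0$ by Lemma~\ref{lem:taylor}. Hence $I\ge0$ on
$\cH_c$, by (F1).

Now choose bad times $\tau_k\to c$ and nonzero fields $Z_k\in\cH_{\tau_k}$ with
$\|Z_k\|_{C^1}\to0$ and $J[\exp_qZ_k]\le J[q]$. By (F2) we may assume that
$X_k=Z_k/\|Z_k\|$ converges weakly and uniformly to some $X$ with $\|X\|\le1$. Since
$X_k$ vanishes on $[\tau_k,b]$, we have $X\in\cH_c$. Applying \eqref{eq:taylor} to
$Z_k$ and dividing by $\frac12\|Z_k\|^2$ gives
\[
1+\int_a^b\langle PX_k,X_k\rangle\,dt=I(X_k,X_k)\le C\|Z_k\|_{C^1}\longrightarrow0 .
\]
As $PX_k\to PX$ weakly in $L^2$ and $X_k\to X$ uniformly, it follows that
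\[
\int_a^b\langle PX,X\rangle\,dt\le-1 .
\]
Therefore $X\ne0$, which forces $c>a$, and $I(X,X)\le\|X\|^2-1\le0$. By
Lemma~\ref{lem:null}, $X$ agrees on $[a,c]$ with a bi-Jacobi field. This field is
nonzero and vanishes together with its derivative at $a$ and at $c$. So $c$ is
biconjugate to $a$, a contradiction.
\end{proof}

\begin{remark}
Defining $c$ through $J$, and not through $I$, is what removes the usual
intermediate steps. The null vector of $I$ is supplied by the competitors, so no
auxiliary minimum problem has to be solved. The inequality $c>a$ comes out of the
same limit, so short intervals need no separate treatment.
\end{remark}

Together, Theorems~\ref{thm:necessary} and~\ref{thm:main} give a characterization.

\begin{corollary}\label{cor:iff}
Suppose that $a$ and $b$ are not biconjugate along $q$. Then $q$ is an $\Omega$-local
minimizer if and only if no two times in $[a,b]$ are biconjugate along $q$.
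\end{corollary}

Corollary~1 of \citet{GC} is stated without the assumption on $a$ and $b$. We show in
Section~\ref{sec:example} that its ``only if'' part fails without it.

\section{Reduction of the sufficient conditions on Lie groups}

Let $Q=G$ be a Lie group with a left-invariant metric, let $g\in\Omega$ be a modified
Riemannian cubic, and let $X$ be a smooth field along $g$. Following \citet{GC}, set
$\xi^{(0)}=g^{-1}\dot g$, $\cX^{(0)}=g^{-1}X$ and
\begin{equation}\label{eq:recursion}
\xi^{(i+1)}=\dot\xi^{(i)}+\nabla^\g_{\xi^{(0)}}\xi^{(i)},\qquad
\cX^{(i+1)}=\dot\cX^{(i)}+\nabla^\g_{\xi^{(0)}}\cX^{(i)} .
\end{equation}
Let $\cF$ be the $\g$-valued expression obtained from \eqref{eq:F} by writing
$R'=\nabla_TR$ and $R''=\nabla^2_{T,T}R+\nabla_{T'}R$, replacing $D_t^iT$ by
$\xi^{(i)}$ and $D_t^iX$ by $\cX^{(i)}$, and evaluating all tensors at $e$. Define
$w:G\to\g$ by $w(k)=k^{-1}\grad V(k)$.

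\begin{theorem}\label{thm:reduction}
The field $X$ is a bi-Jacobi field along $g$ if and only if
\begin{equation}\label{eq:reduced}
\dot\cX^{(3)}+\nabla^\g_{\xi^{(0)}}\cX^{(3)}+\cF
+dw_g\big(g\cX^{(0)}\big)+\nabla^\g_{\cX^{(0)}}w(g)=0 .
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eq:left}, $D_t^i\dot g=g\xi^{(i)}$ and $D_t^iX=g\cX^{(i)}$. The tensors $R$,
$\nabla R$ and $\nabla^2R$ are left-invariant, so $F(X,\dot g)=g\cF$. Applying
\eqref{eq:left} along a curve with initial velocity $X(t)$ shows that the last two
terms of \eqref{eq:reduced} add up to $g^{-1}\nabla_X\grad V$. The left side of
\eqref{eq:reduced} is thus $g^{-1}(X''''+PX)$.
\end{proof}

Suppose in particular that $V=V_\ext(\cdot,g_0)$, where $V_\ext$ is invariant under
simultaneous left translation of its arguments, and put $h=g^{-1}g_0$. Then
$w(gk)=k^{-1}\grad_1V_\ext(k,h)$, where $\grad_1$ is the gradient in the first
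argument. The quantities $w(g)$ and $dw_g(g\cX^{(0)})$ are the value of this function
at $k=e$ and its derivative there in the direction $\cX^{(0)}$. They depend on $g$ only
through $h$, and \eqref{eq:reduced} becomes the equation in Theorem~4 of \citet{GC}.

\begin{proposition}\label{prop:det}
Let $A_1,\dots,A_n$ be a basis of $\g$. Consider the $2n$ solutions of
\eqref{eq:recursion}--\eqref{eq:reduced} for which
$(\cX^{(0)},\cX^{(1)},\cX^{(2)},\cX^{(3)})(a)$ equals $(0,0,A_i,0)$ or $(0,0,0,A_i)$.
Let $A(t)$ be the $2n\times2n$ matrix whose rows are the coordinates of
$(\cX^{(0)}(t),\cX^{(1)}(t))$ for these solutions.
\begin{enumerate}
\item[(i)] If $\det A(t)\ne0$ for all $t\in(a,b]$, then $g$ is a strict $\Omega$-local
minimizer.
\item[(ii)] If $\det A(t)=0$ for some $t\in(a,b)$, then $g$ is not an $\Omega$-local
minimizer.
\end{enumerate}
\end{proposition}

\begin{proof}
By Theorem~\ref{thm:reduction}, the $2n$ fields $g\cX^{(0)}$ form a basis of the
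bi-Jacobi fields with $X(a)=X'(a)=0$. For $t>a$, the rows of $A(t)$ are therefore
dependent exactly when $t$ is biconjugate to $a$. Now apply
Theorems~\ref{thm:main} and~\ref{thm:necessary}.
\end{proof}

\subsection{A point obstacle with biconjugate endpoints}\label{sec:example}

Proposition~\ref{prop:det} leaves out the case in which $b$ is the only zero of
$\det A$ in $(a,b]$. The bi-Jacobi equation cannot decide this case.

Take $G=\R$, $a=0$, zero boundary data, and the obstacle potential $V(x)=e^{-x^2/2}$.
Then $\Omega=\cH$, the curve $q\equiv0$ is a modified cubic, and the bi-Jacobi equation
is $X''''=X$. The two solutions in Proposition~\ref{prop:det}, with $A_1=1$, are
$\frac12(\cosh t-\cos t)$ and $\frac12(\sinh t-\sin t)$, so that
\[
\det A(t)=\tfrac12(1-\cos t\cosh t).
\]
This is positive for small $t>0$ and negative at $2\pi$. Let $b$ be its first positive
zero, so that $0$ and $b$ are biconjugate. Theorem~\ref{thm:main} applies on $[0,\tau]$
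for every $\tau\in(0,b)$, and hence $I\ge0$ on $\cH$ by Lemma~\ref{lem:taylor} and (F1).
Since $e^{-y}>1-y$ for $y>0$, every nonzero $X\in\cH$ satisfies
\[
J[X]-J[0]>\tfrac12\int_0^b\big(|X''|^2-|X|^2\big)\,dt=\tfrac12I(X,X)\ge0 .
\]
Thus $q$ is the unique global minimizer, although its endpoints are biconjugate. This
case must therefore be excluded from the necessity statements in Theorem~2,
Corollary~1 and Proposition~4 of \citet{GC}.

On the same interval, take instead a smooth nonnegative potential equal to
$1-x^2/2-x^4$ near $0$. The bi-Jacobi equation is unchanged. If $X\in\cH$ is a nonzero
bi-Jacobi field, then $I(X,X)=0$, and so $J[sX]-J[0]=-s^4\int_0^bX^4\,dt<0$ for small
$s\ne0$. For this potential $q$ is not an $\Omega$-local minimizer.

\end{document}
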